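# Estimating Causal Effects from a Collection of Conditioning Sets: A Complete Criterion and Robust Sample Complexity under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables have many states, only a limited collection of conditioning sets is affordable. Lee, Ribeiro and Kocaoglu (2025) studied causal discovery from such a collection and left the identification of causal effects open. We give a complete criterion for discrete models in which treatments and outcomes have boundedly many states and the joint distribution is within a constant factor of the product of its marginals.

Join two vertices of the causal graph by a bidirected edge whenever the intersection of their families is unaffordable. Let $K^*$ be the smallest table size at which the resulting graph has no hedge. Fix the number of variables and sufficiently small overlap and accuracy parameters. Then $O(K^*)$ samples suffice to estimate the effect. Conversely, $\Omega(K^*)$ samples are necessary if a small constant fraction may be corrupted, and $(K^*)^{1-o(1)}$ are necessary for independent samples from a slightly misspecified model. For exact samples the lower bound is $\Omega(\sqrt{K^*})$, which some graphs attain.

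The number $K^*$ is computable in polynomial time, and can equal $M$ when every adjustment set has at least $M^d$ strata. Latent variables are allowed. In their absence, the classification extends to graphs known only up to $\mathcal C$-Markov equivalence, for any subset-closed collection $\mathcal C$. The estimator is not claimed to be computationally efficient.

## 1 INTRODUCTION

A main reason to learn a causal graph is to predict the effects of interventions (Pearl, 2009). With unlimited data, the possible predictions are well understood. An effect is identifiable exactly when the graph contains no obstruction called a hedge (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

This theory treats every observed variable as available for conditioning. Yet five covariates with thirty states each already define more than twenty million strata. Lee et al. (2025) addressed this difficulty in causal discovery by restricting tests to a chosen collection of conditioning sets. Their Section 3.7 proposes studying effect identification from the resulting equivalence class. A useful answer must respect the same limitation on the data, since a set too large for a test may also be too large for adjustment. We therefore ask which effects can be estimated at a given sample size when supports are large.

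**Related work.** Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what low-order independence tests reveal about a graph. Lee et al. (2025) allow more general collections and select them by counting samples per cell. Complete identification results are available for ordinary Markov equivalence classes (Jaber et al., 2019; Perković, 2020). Teh et al. (2025) give a sufficient criterion for sets of such classes, and Lee and Bareinboim (2020) study identification from distributions over subsets of the variables. These identification results do not measure the cost of large supports.

For finite samples, Bhattacharyya et al. (2020, 2022) learn interventional distributions under strong positivity. Their upper bounds raise the alphabet size to a power determined by in-degrees and district sizes. One can also search for a cheapest adjustment set (van der Zander et al., 2019).

The closest lower bounds concern covariate adjustment. Robins and Ritov (1997) showed that an unstructured continuous confounder prevents uniform estimation when the propensity score is unknown. For a confounder with $K$ states and $N$ samples, Zeng et al. (2024) place the minimax squared error between orders $K^2/(N\log N)^2+1/N$ and $K^2/N^2+1/N$. To our knowledge, the quantity that replaces $K$ for a general graph and a general effect was not known.

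**Our results.** We identify this quantity under an overlap assumption, for treatments and outcomes with bounded support.

1. For a subset-closed collection to whose members treatments and outcomes may be added, we give a necessary and sufficient graphical condition for identification that is stable as supports grow (Theorem 3.4).
2. We determine the sample complexity of every effect, as a function of the support sizes, up to a constant factor under a small amount of corruption. We determine its exponent under a small amount of misspecification. For exact samples we determine the exponent within a factor of two (Theorem 3.6).
3. Without latent variables, we obtain the same classification when only the results of tests from a subset-closed collection are known (Theorem 3.9).

Constants depend on the number of variables and on the accuracy, overlap and perturbation parameters. They do not depend on the covariate supports. The cost is governed by intersections of pairs of families, which can be much smaller than the families themselves and than every adjustment set.

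## 2 BACKGROUND

Let $D$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ variables, of which $\mathbf O$ are observed. The *family* of $v$ is $Fa(v)=Pa(v)\cup\{v\}$. Every vertex is its own ancestor and descendant.

Fix disjoint nonempty sets $\mathbf X,\mathbf Y\subseteq\mathbf O$ of treatments and outcomes, and values $\mathbf x,\mathbf y$. Each of these variables has $q\ge4$ states, where $q$ is fixed. All other variables are *covariates*. An observed covariate $v$ has $m_v\ge4$ states. A latent covariate has any finite number of states, and we put $m_v=\infty$. States may have probability zero, so the upper bounds also cover binary variables. The *size* of a set is
$$m(S)=\prod_{v\in S\setminus(\mathbf X\cup\mathbf Y)}m_v .$$

**Definition 2.1 ($\delta$-model).** A distribution $P$ on $\mathbf V$, with one-variable marginals $P_v$, is a *$\delta$-model* of $D$ if it factorizes according to $D$, satisfies $P_v(x_v)\ge\delta$ for all $v\in\mathbf X$, and satisfies the *overlap condition*
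$$\delta\prod_vP_v\;\le\;P\;\le\;\delta^{-1}\prod_vP_v .$$

The overlap condition holds with $\delta=\lambda^n$ if $P(v\mid pa)\ge\lambda P(v\mid pa')$ for every vertex, state and pair of parent configurations. Conversely, it implies
$$\delta^2P_v\le P(v\mid pa)\le\delta^{-2}P_v. \tag{1}$$
We set $P(v\mid pa)=P_v$ when $P(pa)=0$. The covariate marginals are unknown and may be arbitrarily skewed.

Let $A$ be the set of ancestors of $\mathbf Y$ after $\mathbf X$ is deleted from $D$. The target is
$$\theta_D(P)=P(\mathbf y\mid do(\mathbf x))=\sum_{A\setminus\mathbf Y}\ \prod_{v\in A}P(v\mid Pa(v))\Big|_{\mathbf X=\mathbf x,\,\mathbf Y=\mathbf y}. \tag{2}$$

**Definition 2.2 (Sample complexity).** An estimator receives $N$ rows of observed values in one of three ways.

- *Exact:* the rows are independent draws from $P_{\mathbf O}$.
- *Misspecified:* they are independent draws from a distribution within total variation distance $\alpha$ of $P_{\mathbf O}$.
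- *Corrupted:* a randomized adversary, who knows $P$ and sees an exact sample, replaces at most $\alpha N$ rows.

The numbers $N_{\rm ex}$, $N_{\rm mis}$ and $N_{\rm cor}$ are the least $N\ge1$ for which some estimator is within $\varepsilon$ of $\theta_D(P)$ with probability at least $2/3$, for every $\delta$-model and every permitted perturbation. They are infinite if no such $N$ exists.

Now suppose bidirected edges are added to $D$. The *districts* of a vertex set are the connected components of the bidirected graph induced on it.

**Definition 2.3 (Hedge).** A *hedge* is a pair $\Delta\subsetneq T\subseteq\mathbf V$ such that $\Delta$ is a district of $A$, the set $T$ has one district, and every vertex of $T$ has a directed path to $\Delta$ inside $T$.

This is the obstruction of Shpitser and Pearl (2006), in the form in which the identification algorithm encounters it.

## 3 ESTIMATING CAUSAL EFFECTS FROM A COLLECTION OF CONDITIONING SETS

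Consider a treatment $X\to Y$ confounded along $d$ paths
$$X\leftarrow H_i\to H_i'\to Y,\qquad i=1,\dots,d, \tag{3}$$
where each covariate has $M$ states. Every adjustment set has at least $M^d$ strata. The conditional probability tables of $X$ and $Y$ are at least as large. Nevertheless, we will see that $O(M)$ samples suffice under overlap. All proofs are in Appendix A.

**Definition 3.1 (Admissible collection).** A nonempty collection $\mathcal C$ of subsets of $\mathbf O$ is *admissible* if it is closed under taking subsets and under adding variables of $\mathbf X\cup\mathbf Y$. The main example is $\mathcal C_K=\{S:m(S)\le K\}$, for an integer $K\ge1$.

**Definition 3.2 (Stable identification).** A *$\mathcal C$-product* is a function $\phi(\omega)=\prod_{S\in\mathcal C}\phi_S(\omega_S)$ with every $|\phi_S|\le1$. Put
$$\|P-P'\|_{\mathcal C}=\max_{\mathcal C\text{-products }\phi}|\mathbb E_P\phi-\mathbb E_{P'}\phi|.$$
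The effect is *stably identifiable from $\mathcal C$* if for all $\delta,\varepsilon>0$ there is an $\eta>0$ such that
$$\|P-P'\|_{\mathcal C}\le\eta\quad\Longrightarrow\quad|\theta_D(P)-\theta_D(P')|\le\varepsilon$$
for all support sizes and all $\delta$-models $P,P'$ with the same observed state spaces.

**Intuition of Definition 3.2.** A statistic may use an arbitrary lookup table on each affordable set and multiply the outputs. Up to scaling, this includes cell frequencies and bounded inverse-probability weights built from such tables. These statistics must determine the effect with a precision that does not deteriorate as supports grow.

**Definition 3.3 ($\mathcal C$-confounding graph).** The graph $\mathcal M_{\mathcal C}(D)$ consists of $D$ together with an edge $u\leftrightarrow v$ for each pair of distinct vertices with
$$Fa(u)\cap Fa(v)\notin\mathcal C .$$

**Intuition of Definition 3.3.** Two mechanisms can consult the same arbitrary function of their shared variables. If its table is too large to learn, this function acts as a hidden common cause. The first theorem says that no other obstruction arises.

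**Theorem 3.4.** *For every admissible $\mathcal C$, the effect is stably identifiable from $\mathcal C$ if and only if $\mathcal M_{\mathcal C}(D)$ has no hedge.*

**Definition 3.5 (Bottleneck).** The *bottleneck* $K^*$ is the least integer $K\ge1$ for which $\mathcal M_{\mathcal C_K}(D)$ has no hedge. It is infinite if there is no such $K$.

> **Algorithm 1: Bottleneck**
>
> **input** $D$, $\mathbf X$, $\mathbf Y$ and the support sizes
>
> 1. List $1$ and all finite values $m(Fa(u)\cap Fa(v))$, $u\ne v$, in increasing order.
> 2. For each listed $K$, form $\mathcal M_{\mathcal C_K}(D)$ and do the following.
>    - For each district $\Delta$ of $A$, start with $T=\mathbf V$. Alternately replace $T$ by the ancestors of $\Delta$ in $D[T]$ and by the district of $T$ containing $\Delta$, until neither step changes $T$.
>    - If every $\Delta$ ends with $T=\Delta$, **return** $K$.
> 3. **return** $\infty$.

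**Theorem 3.6.** *Fix $n$, $q$, $0<\delta\le16^{-n}$ and $0<\varepsilon\le16^{-n}/5$. There is an $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and $\gamma\in(0,1)$, there are constants $c,C>0$ such that, for every DAG on $n$ vertices, every effect and all support sizes,*
$$cK^*\le N_{\rm cor}\le CK^*,$$
$$c(K^*)^{1-\gamma}\le N_{\rm mis}\le CK^*,$$
$$c\sqrt{K^*}\le N_{\rm ex}\le CK^*.$$
*If $K^*=\infty$, all three sample complexities are infinite. The upper bounds hold for all $\delta,\varepsilon>0$.*

One estimator gives all three upper bounds. It finds a $\delta$-model nearly closest to the empirical distribution in $\|\cdot\|_{\mathcal C_{K^*}}$ and reports that model's effect.

### 3.1 EXAMPLES OF THE EXECUTION OF ALGORITHM 1

In each example, the variables $H_i$ and $H'_i$ have $M$ states.

*Direct confounding.* Let $X\to Y$, and let $H_1,\dots,H_d$ be parents of both. For $K<M^d$, the edge $X\leftrightarrow Y$ creates a hedge. For $K=M^d$ there are no bidirected edges. Hence $K^*=M^d$.

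*Indirect confounding.* In (3), two families share at most one covariate, so there are no bidirected edges for $K=M$. For $K<M$, the pair $(\mathbf V\setminus\{X\},\mathbf V)$ is a hedge. Hence $K^*=M$ for every $d$.

*A mediator.* In the first example, replace $X\to Y$ by $X\to Z\to Y$. A hedge exists exactly when both $X\leftrightarrow Y$ and $Z\leftrightarrow Y$ are present. Hence $K^*=\min(M^d,m_Z)$.

The second example also shows that overlap cannot simply be dropped. If $H'_i$ may be an exact copy of $H_i$, it contains the first example and inherits its lower bounds.

### 3.2 DIFFERENCES BETWEEN EXACT AND PERTURBED SAMPLING

With exact samples, an estimator can sometimes use the few pairs of rows that fall in the same cell of a large table. Thus the square root in Theorem 3.6 cannot be improved in general.

**Proposition 3.7.** *Let $U$ be latent. Consider the edges $U\to X\to Y_1$ and $U\to Y_2$, together with $Y_1\leftarrow H_i\to Y_2$ for $d\ge3$ covariates having $M$ states each. For the effect of $X$ on $(Y_1,Y_2)$, we have $K^*=M^d$. For fixed $d,q,\delta,\varepsilon$, we have $N_{\rm ex}=O(M^{d/2})$.*

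By Theorem 3.6, any fixed positive amount of misspecification removes this saving in the exponent.

### 3.3 EFFECTS UNDER $\mathcal C$-MARKOV EQUIVALENCE

In this subsection there are no latent variables. We write $\mathcal T$ for the collection used in independence tests, since it may differ from the collection used in estimation. Following Lee et al. (2025), two DAGs are *$\mathcal T$-Markov equivalent* if they have the same d-separations given each member of $\mathcal T$. We assume that $\mathcal T$ is nonempty and closed under subsets, and that these d-separations are known correctly.

For $a\notin C$, let $N_C(a)$ consist of $a$ and all vertices outside $C$ that are d-connected to $a$ given $C$. For distinct $a,b$, write $a\rightsquigarrow b$ if $N_C(a)\subseteq N_C(b)$ for every $C\in\mathcal T$ containing neither vertex. This relation depends only on the equivalence class. A member of the class is *maximal* if it is not a proper subgraph of another member.

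We need the following auxiliary fact. Wienöbst and Liśkiewicz (2020) proved the corresponding result for collections bounded by cardinality.

**Lemma 3.8.** *In a maximal member, $a$ and $b$ are adjacent exactly when $a\rightsquigarrow b$ or $b\rightsquigarrow a$. An unshielded triple $a,c,b$ is a collider exactly when neither $c\rightsquigarrow a$ nor $c\rightsquigarrow b$. Consequently, all maximal members are Markov equivalent.*

Let $\mathcal E$ be their common essential graph. Call $\mathcal E$ *amenable* if it has no path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start, begins with an undirected edge, and has no edge directed toward its start.

**Theorem 3.9.** *Take the parameters of Theorem 3.6. Suppose the estimator must succeed for every DAG in a given $\mathcal T$-Markov equivalence class and every $\delta$-model of that DAG.*

1. *If $\mathcal E$ is not amenable, no sample size suffices.*
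2. *If $\mathcal E$ is amenable, the three sample complexities equal those of any DAG $D^*$ represented by $\mathcal E$. They therefore obey Theorem 3.6 with the bottleneck of $D^*$.*

### 3.4 TIME COMPLEXITY

The confounding graph changes only at the values listed in Algorithm 1. A hedge set for $\Delta$ survives both updates in the inner loop, and a fixed point larger than $\Delta$ is itself a hedge set. This proves that the algorithm is correct. There are $O(n^2)$ candidate values, at most $n$ districts, and at most $n$ strict decreases of $T$ per district. It therefore runs in polynomial time.

The relation $\rightsquigarrow$ can be computed from the test results in time $O(n^3|\mathcal T|)$. Lemma 3.8 and the procedures of Meek (1995) then give $\mathcal E$ and $D^*$. Amenability is a reachability question. The classification in Theorem 3.9 thus takes time polynomial in its input.

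## 4 CONCLUSION

Under overlap, large supports obstruct estimation as hidden confounders do, with one confounder for each unaffordable intersection of two families. This gives a complete identification criterion and determines how robust sample complexity depends on the support sizes.

We have not determined the exponent for exact samples on every graph. The upper-bound constant comes from a compactness argument, and we give no efficient implementation of the estimator. Theorem 3.9 does not cover test collections that fail to be subset-closed, and does not count the samples used by the tests.

## A PROOFS

We define $\mathcal A$-products as in Definition 3.2 for any nonempty subset-closed collection $\mathcal A$ on $\mathbf V$. They are closed under multiplication, negation and fixing coordinates. We write $\partial R$ for the collection of proper subsets of a nonempty set $R$. By multilinearity, the maximum of a linear functional over $\mathcal A$-products is attained with all factors taking values in $\{\pm1\}$.

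### A.1 PROOF OF THEOREM 3.4: SUFFICIENCY

Suppose there is no hedge but stable identification fails. For some $\delta,\varepsilon>0$, there are sequences of $\delta$-models with
$$\|P_i-P'_i\|_{\mathcal C}\to0,\qquad|\theta_D(P_i)-\theta_D(P_i')|>\varepsilon. \tag{4}$$
We usually suppress the index $i$.

**A common reference measure.** If $\{v\}\notin\mathcal C$, no member of $\mathcal C$ contains $v$. Replace the state of such a vertex by a pair. Under $P$, the first coordinate is the original variable and the second is independent noise with law $P'_v$. Under $P'$, the second is the original variable and the first is independent noise with law $P_v$. This preserves (4) and Definition 2.1, and makes the two marginals of $v$ equal.

If $\{v\}\in\mathcal C$, then $\|P_v-P'_v\|_1\to0$ by (4). For every $v$, let $\nu_v=(P_v+P_v')/2$ and discard its null states. Put $\nu=\prod_v\nu_v$ and
$$f_v=\frac{P(v\mid Pa(v))}{\nu_v},\qquad F_T=\prod_{v\in T}f_v .$$
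Define $f'_v$ and $F'_T$ in the same way. Expectations in this subsection are under $\nu$. Each $f_v$ averages to one over its own coordinate. By (1),
$$\delta^2\frac{P_v}{\nu_v}\le f_v\le2\delta^{-2},\qquad \mathbb E\left|\frac{P_v}{\nu_v}-1\right|\to0. \tag{5}$$

**A limiting Hilbert space.** Fix a nonprincipal ultrafilter on the indices. On uniformly bounded sequences of real functions, define
$$\langle g,h\rangle=\lim_i\mathbb E[g_ih_i],$$
with the limit taken along the ultrafilter. Quotient by the null sequences and complete to obtain a Hilbert space $\mathcal H$.

Multiplication by a uniformly bounded sequence is a bounded self-adjoint operator on $\mathcal H$. By (5), multiplication by $P_v/\nu_v$ is the identity. Hence
$$\langle g,F_Tg\rangle\ge\delta^{2n}\|g\|^2\qquad\text{for all }g\in\mathcal H. \tag{6}$$

Let $\mathcal H_{\mathcal A}$ be the closed span of the sequences of $\mathcal A$-products. It is invariant under multiplication by such sequences. The next lemma is a form of the relative independence property of hypergraph limits (Tao, 2007; Elek and Szegedy, 2012). We prove it using the weak regularity argument of Frieze and Kannan (1999).

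**Lemma A.1.** *Let $\mathcal A,\mathcal B$ be nonempty and subset-closed. If $g\in\mathcal H_{\mathcal A}$ and $g\perp\mathcal H_{\mathcal A\cap\mathcal B}$, then $g\perp\mathcal H_{\mathcal B}$.*

*Proof.* Induct on $|\mathcal B\setminus\mathcal A|$, the case zero being immediate. Choose $R$ maximal in $\mathcal B\setminus\mathcal A$, and put $\mathcal B'=\mathcal B\setminus\{R\}$. No member of $\mathcal A\cup\mathcal B'$ contains $R$. Thus $\mathcal B'$ is subset-closed, and induction gives $g\perp\mathcal H_{\mathcal B'}$.

Write a sequence of $\mathcal B$-products as $\psi\psi'$, where $\psi$ depends only on $R$, $|\psi|\le1$, and $\psi'$ is a $\mathcal B'$-product. Fix $\zeta>0$. At each index, start with $r=\psi$. While some $\partial R$-product $\phi$ has $\mathbb E[r\phi]>\zeta$, replace $r$ by $r-\zeta\phi$. Each step lowers $\mathbb Er^2$ by at least $\zeta^2$, so there are at most $\zeta^{-2}$ steps.

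We obtain $\psi=s+r$. Here $s$ is a finite linear combination of sequences of $\partial R$-products, $\|r\|\le1$, and $|\mathbb E[r\phi]|\le\zeta$ for every $\partial R$-product $\phi$. Since $s\psi'\in\mathcal H_{\mathcal B'}$, we have $\langle g,s\psi'\rangle=0$.

If $G$ is an $\mathcal A$-product, fixing the coordinates outside $R$ turns $G\psi'$ into a $\partial R$-product. Since $\nu$ is a product measure, $|\mathbb E[rG\psi']|\le\zeta$. Consequently, for any finite combination $g_0=\sum_jc_jG_j$ of sequences of $\mathcal A$-products,
$$|\langle g,\psi\psi'\rangle|=|\langle g,r\psi'\rangle|\le\|g-g_0\|+\zeta\sum_j|c_j|.$$
Let $\zeta\to0$, and then let $g_0\to g$. □

Call $T$ *matched* if $F_T-F'_T\perp\mathcal H_{\mathcal C}$. The empty set is matched. So is $\mathbf V$, by (4), because $F_{\mathbf V}\nu=P$ and $F'_{\mathbf V}\nu=P'$. The next three lemmas carry the operations of Tian and Pearl (2002) over to matched sets.

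**Lemma A.2.** *If $T$ is matched and $v\in T$ has no child in $T$, then $T\setminus\{v\}$ is matched.*

*Proof.* The function $g=F_{T\setminus\{v\}}-F'_{T\setminus\{v\}}$ does not depend on $v$. Given a $\mathcal C$-product $\phi$, we can therefore fix its $v$-coordinate to obtain a $\mathcal C$-product $\phi^*$ with $|\mathbb E[g\phi]|\le|\mathbb E[g\phi^*]|$. Averaging over $v$ gives $\mathbb E[g\phi^*]=\mathbb E[(F_T-F'_T)\phi^*]$, whose limit is zero. □

**Lemma A.3.** *Let $\Delta,\Gamma$ be disjoint sets with no bidirected edge between them, and let $\Gamma$ be matched. Then $\Delta$ is matched if and only if $\Delta\cup\Gamma$ is matched.*

*Proof.* Let $\mathcal A$ consist of $\mathcal C$ and all subsets of families of vertices in $\Delta$. Define $\mathcal B$ likewise for $\Gamma$. By Definition 3.3, $\mathcal A\cap\mathcal B=\mathcal C$. Up to constant factors, $F_\Delta,F'_\Delta$ are $\mathcal A$-products and $F_\Gamma,F'_\Gamma$ are $\mathcal B$-products.

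With $g=F_\Delta-F'_\Delta$, we have
$$F_{\Delta\cup\Gamma}-F'_{\Delta\cup\Gamma}=gF_\Gamma+F'_\Delta(F_\Gamma-F'_\Gamma).$$
Lemma A.1 gives $F_\Gamma-F'_\Gamma\perp\mathcal H_{\mathcal A}$, so the last term is orthogonal to $\mathcal H_{\mathcal C}$.

Let $\tilde g$ be the projection of $g$ onto $\mathcal H_{\mathcal C}$. Lemma A.1 also gives $g-\tilde g\perp\mathcal H_{\mathcal B}$. For every $h\in\mathcal H_{\mathcal C}$, we have $F_\Gamma h\in\mathcal H_{\mathcal B}$, and hence
$$\langle F_{\Delta\cup\Gamma}-F'_{\Delta\cup\Gamma},h\rangle=\langle g,F_\Gamma h\rangle=\langle\tilde g,F_\Gamma h\rangle .$$
If $\tilde g=0$, this vanishes for every $h$. Conversely, if it vanishes for $h=\tilde g$, then (6) forces $\tilde g=0$. □

**Lemma A.4.** *Every union of districts of a matched set $T$ is matched.*

*Proof.* Induct on $|T|$. Partition a nonempty $T$ into unions of districts $\Delta$ and $\Gamma$, named so that a sink $v$ of $D[T]$ lies in $\Delta$. By Lemma A.2, $T\setminus\{v\}$ is matched. The set $\Gamma$ is a union of its districts, so it is matched by induction. Lemma A.3 then shows that $\Delta$ is matched. □

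To finish, let $\Delta$ be a district of $A$, and take a minimal matched set $T\supseteq\Delta$. By Lemma A.4, $T$ has one district. By Lemma A.2, every sink of $D[T]$ lies in $\Delta$, so every vertex of $T$ has a directed path to $\Delta$ inside $T$. Since there is no hedge, $T=\Delta$.

All districts of $A$ are therefore matched, and Lemma A.3 shows that $A$ is matched. By (2),
$$\theta_D(P)-\theta_D(P')=\frac{\mathbb E\big[(F_A-F'_A)\mathbf 1\{\mathbf X=\mathbf x,\mathbf Y=\mathbf y\}\big]}{\prod_{v\in\mathbf X}\nu_v(x_v)} .$$
The indicator is a $\mathcal C$-product and the denominator is at least $\delta^n$. The difference has limit zero along the ultrafilter, contradicting (4). □

### A.2 PROOF OF THEOREM 3.4: NECESSITY

Let $(\Delta,T)$ be a hedge in $\mathcal M_{\mathcal C}(D)$. Since $\Delta$ is a district of $A$, some vertex of $T$ lies outside $A$. Its directed path to $\Delta$ inside $T$ must meet $\mathbf X$. Thus $T\cap\mathbf X\ne\emptyset$.

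Choose a bidirected spanning tree $E$ of $T$ that contains a spanning tree $E_\Delta$ of $\Delta$. Put $t=|E|$ and $\varepsilon_0=16^{-n}/5$. We begin with a strictly positive version of the parity construction of Shpitser and Pearl (2006).

**Lemma A.5.** *Give each $e\in E$ an independent uniform label $u_e\in\{\pm1\}$. There are two systems of mechanisms for four-valued variables $a=(a_v)_{v\in\mathbf V}$ with the following properties.*

1. *The mechanism of $a_v$ depends only on its parents in $D$ and the labels of edges at $v$. All its probabilities are at least $1/16$.*
2. *The law of $a$ is the same in both systems.*
3. *After naming the states suitably, their effects satisfy $|\theta_1-\theta_2|\ge5\varepsilon_0$.*

*Proof.* Write $a_v=(b_v,s_v)\in\{\pm1\}^2$. For each $w\in T\setminus\Delta$, choose a child $ch(w)\in T$. Specify the conditional mean of $b_v$ in the two systems by
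$$\beta^1_v=\tfrac12\prod_{w:\,ch(w)=v}b_w\prod_{e\in E,\ e\ni v}u_e\quad(v\in T),$$
$$\beta_v^2=2^{-|T|/|\Delta|}\prod_{e\in E_\Delta,\ e\ni v}u_e\quad(v\in\Delta).$$
All other means are zero.

Expand $\prod_v(1+b_v\beta^j_v)$ and average over the labels. A term survives only if it selects both endpoints or neither endpoint of each edge of the relevant tree. It must therefore select the whole tree or nothing. Both systems give $b$ the law
$$2^{-n}\Big(1+2^{-|T|}\prod_{v\in\Delta}b_v\Big).$$
Intervening on $\mathbf X$ deletes a factor belonging to $T$ and none belonging to $\Delta$. The interventional mean of $\prod_{v\in\Delta} b_v$ is therefore $0$ in system 1 and $2^{-|T|}$ in system 2.

For each $w\in A\setminus\mathbf Y$, choose a child $ch'(w)\in A$. Take independent signs $\xi_v$ of mean $1/2$. In both systems, set
$$s_v=\xi_v\,b_v^{\mathbf 1\{v\in\Delta\}}\prod_{w:\,ch'(w)=v}s_w\qquad(v\in A),$$
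and make the other $s_v$ independent and uniform. The conditional law of $s$ given $b$ is common to the two systems, so properties 1 and 2 hold.

Moreover, $\prod_{v\in\mathbf Y}s_v=\prod_{v\in A}\xi_v\prod_{v\in\Delta}b_v$. The two interventional means of this product differ by $2^{-|A|-|T|}\ge4^{-n}$. There are at most $4^n$ values of $a_{\mathbf Y}$, so the probabilities of some value differ by at least $16^{-n}$. Name that value $\mathbf y$, and name the intervention value $\mathbf x$. □

Write $p_j(a\mid u)$ for the law of system $j$ given its labels.

**Hiding the labels in the covariates.** We use random labels on cells, an idea that goes back to Robins and Ritov (1997). Give each covariate $v$ the state $(h_v,a_v)$, where the $h_v$ are independent and uniform on sets of size $\ell_v$. Treatments and outcomes have only the coordinate $a_v$. For $e=\{v,w\}\in E$, put
$$S_e=(Fa(v)\cap Fa(w))\setminus(\mathbf X\cup\mathbf Y),\qquad k_e=\prod_{z\in S_e}\ell_z,\qquad k=\min_ek_e .$$
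Admissibility gives $S_e\notin\mathcal C$.

For each $e$, independently draw a table $g_e$ of $k_e$ independent uniform signs, indexed by $h_{S_e}$. Write $g(h)=(g_e(h_{S_e}))_{e\in E}$. Define $P^j_g$ by taking $h$ uniform and drawing $a$ from $p_j(a\mid g(h))$.

Each mechanism uses only its own family, so $P^j_g$ factorizes according to $D$. By property 1 of Lemma A.5, on the states in use,
$$16^{-n}\le P^j_g\prod_v\ell_v\le1,\qquad \tfrac1{16}\le\ell_v(P^j_g)_v\le1,$$
where $\ell_v=1$ for treatments and outcomes. Hence $P_g^j$ is a $16^{-n}$-model.

The mean of $\theta_D(P^j_g)$ over $g$ is $\theta_j$. Changing one entry of $g_e$ changes it by at most $1/k_e$. McDiarmid's inequality gives
$$\Pr_g\big(|\theta_D(P^j_g)-\theta_j|>\varepsilon_0\big)\le2e^{-2\varepsilon_0^2k/t}. \tag{7}$$

**Failure of stable identification.** Set every covariate's $\ell_v$ equal to $\ell$, and let $\ell\to\infty$. By property 2 of Lemma A.5, the Fourier expansion in the labels has no constant term:
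$$p_1(a\mid u)-p_2(a\mid u)=\sum_{\emptyset\ne J\subseteq E}c_J(a)\prod_{e\in J}u_e,\qquad|c_J(a)|\le1.$$

Fix $J$, and choose $S$ maximal among the sets $S_e$ with $e\in J$. The function $G=\prod_{e\in J:\,S_e=S}g_e$ consists of $\ell^{|S|}$ independent uniform signs. No member of $\mathcal C$ contains $S$. After fixing $a$ and the coordinates of $h$ outside $S$, the remaining label factors times any $\mathcal C$-product therefore form a $\partial S$-product.

There are at most $2^{2^n\ell^{|S|-1}}$ sign-valued $\partial S$-products. By Hoeffding's inequality and a union bound, their largest correlation with $G$ tends to zero in probability. Summing over the boundedly many pairs $(J,a)$ shows that $\|P_g^1-P_g^2\|_{\mathcal C}\to0$ in probability. By (7), the two effects differ by at least $3\varepsilon_0$ with probability tending to one. Thus the effect is not stably identifiable. □

### A.3 PROOF OF THEOREM 3.6

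**Upper bounds.** We use minimum-distance estimation (Yatracos, 1985; Donoho and Liu, 1988). Suppose $K^*<\infty$, and put $\mathcal C=\mathcal C_{K^*}$. Theorem 3.4 supplies an $\eta>0$. There are finitely many graphs, choices of $\mathbf O,\mathbf X,\mathbf Y$, and collections on $n$ vertices. We may therefore choose $\eta$ depending only on $n,q,\delta,\varepsilon$. Set $\alpha_0=\eta/8$.

There are at most $2^{(2q)^nK^*}$ sign-valued $\mathcal C$-products. By Hoeffding's inequality, $N=O((2q)^nK^*/\eta^2)$ independent rows estimate all their means within $\eta/8$, with probability at least $2/3$. Either kind of perturbation adds at most $2\alpha$. The empirical distribution $\widehat P$ of the received rows then satisfies $\|\widehat P-P\|_{\mathcal C}\le3\eta/8$.

Choose a $\delta$-model $P'$ whose distance from $\widehat P$ is within $\eta/8$ of the infimum. Then $\|P'-P\|_{\mathcal C}\le7\eta/8$, so $|\theta_D(P')-\theta_D(P)|\le\varepsilon$.

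**Preparation for the lower bounds.** If $K^*$ is below any fixed constant, the bounds follow from $N\ge1$ by decreasing $c$. Otherwise put $K=K^*$, or take $K$ arbitrarily large if $K^*=\infty$.

The graph $\mathcal M_{\mathcal C_{K-1}}(D)$ has a hedge. Apply the construction of Section A.2 with $\ell_v=\lfloor m_v/4\rfloor\ge m_v/8$ for observed covariates and $\ell_v=K$ for latent ones. Since $m(S_e)\ge K$, we have $k\ge K/8^n$. We may assume that the probability in (7) is at most $0.01$.

In each case below, we construct two random experiments whose data laws are within total variation distance $0.02$. With probability at least $0.99$, experiment $j$ uses a valid instance whose effect is within $\varepsilon_0$ of $\theta_j$. A successful estimator would be within $2\varepsilon_0$ of $\theta_j$ with probability at least $0.66$ in experiment $j$. These two events are disjoint, which is a contradiction.

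We compare rows that include the latent coordinates. Hiding those coordinates can only decrease the distance.

**Exact and corrupted samples.** In experiment $j$, draw $g$ and then sample from $P^j_g$. Two rows *collide* if they agree on $h_{S_e}$ for some $e$. A row is *stale* if it collides with an earlier row. The expected number of stale rows is at most $tN^2/k$.

Condition on the $h$-coordinates of all rows. The rows that are not stale consult disjoint table entries. After averaging over $g$, their $a$-coordinates are independent and have the common law from Lemma A.5. Replacing every stale row by a fixed dummy row therefore gives the same distribution in both experiments.

If $N\le\sqrt{k/(100t)}$, there is no stale row with probability at least $0.99$. This proves the bound for $N_{\rm ex}$.

If $N\le\alpha k/(100t)$, there are at most $\alpha N$ stale rows with probability at least $0.99$. The adversary replaces them whenever the budget permits. It can first generate any latent coordinates from their conditional law given the observed rows. This proves the bound for $N_{\rm cor}$.

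**Misspecified samples.** Fix an integer $R\ge2$ with $1/(R+1)\le\gamma$. We add a small amount of probability mass that cancels the information in collisions among at most $R$ rows. Moment matching is familiar from large-alphabet lower bounds (Valiant and Valiant, 2011; Wu and Yang, 2016). Here it must handle several overlapping tables at once.

Put $\beta=\min(\alpha,1/2)/(t+2)$, $\rho_0=1-\beta$, $\lambda_0=\rho_0^t$ and $\sigma_0=1$. Let
$$I=\{(r,\kappa)\in\mathbb Z^2:2\le r\le R,\ r-1\le\kappa\le rt\}.$$

**Lemma A.6.** *There are positive numbers $\lambda_l,\rho_l$ and signs $\sigma_l$, for $1\le l\le L$, depending only on $t,R,\beta$, such that $\sum_{l\ge1}\lambda_l\le\beta$, $\sum_{l\ge1}\rho_l\le\beta$, and*
$$\sum_{l=0}^L\sigma_l\lambda_l^r\rho_l^{-\kappa}=0\qquad\text{for all }(r,\kappa)\in I. \tag{8}$$

*Proof.* Define $\Phi(\lambda,\rho)=(\lambda^r\rho^{-\kappa})_{(r,\kappa)\in I}$. Distinct monomials are linearly independent. We can therefore choose $|I|$ positive points $(\lambda_i,\rho_i)$ at which the vectors $\partial_\lambda\Phi$ form a basis of $\mathbb R^I$. By the inverse function theorem, the sums
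$$\sum_i\big(\Phi(\lambda'_i,\rho_i)-\Phi(\lambda_i,\rho_i)\big),\qquad0<\lambda'_i<2\lambda_i,$$
cover a neighborhood of zero.

Replace every pair $(\lambda,\rho)$ in these sums by $(\zeta\lambda,\zeta^3\rho)$. Coordinate $(r,\kappa)$ is multiplied by $\zeta^{r-3\kappa}$, and $r-3\kappa\le3-2r<0$. For sufficiently small $\zeta$, the rescaled sums include $-\Phi(\lambda_0,\rho_0)$, and both required totals are at most $\beta$. □

Give every table entry an independent *mark* in addition to its sign. The mark is $l\in\{0,\dots,L\}$ with probability $\rho_l$, and is blank otherwise. From now on, $g$ includes the marks.

In experiment $j$, put $j_l=j$ if $\sigma_l=1$ and $j_l=3-j$ otherwise. Define a nonnegative measure by
$$\mu^j_g(h,a)=\frac1{\prod_v\ell_v}\cdot\frac{\lambda_l}{\rho_l^t}\;p_{j_l}(a\mid g(h))$$
when all $t$ entries consulted by $h$ have the same nonblank mark $l$. Set it to zero otherwise. Its total mass $Z_g$ satisfies
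$$Z_g\le B:=\max_l\lambda_l/\rho_l^t,\qquad\mathbb EZ_g=\sum_l\lambda_l\ge\tfrac12 .$$

*The perturbation is small.* The measures $\mu^j_g$ and $P^j_g$ agree wherever all consulted marks are zero. Their combined mass elsewhere has expectation at most $(t+1)\beta$. Changing one entry of $g_e$ changes this mass by at most $(1+B)/k_e$. By McDiarmid's inequality and (7), outside an event of probability at most $3e^{-c_1k}$,
$$\|\mu^j_g-P^j_g\|_1\le(t+2)\beta\qquad\text{and}\qquad|\theta_D(P^j_g)-\theta_j|\le\varepsilon_0 .$$
Here $c_1>0$ does not depend on $k$. Call such $g$ *good*. For good $g$, we have $|Z_g-1|\le(t+2)\beta$, so $\mu^j_g/Z_g$ is within total variation distance $(t+2)\beta\le\alpha$ of $P^j_g$.

*The experiments.* Draw $g$ from its original law reweighted by $Z_g^N/\mathbb EZ_g^N$. Then draw $N$ independent rows from $\mu^j_g/Z_g$. Expectations below refer to the original law of $g$.

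The reweighting factor is at most $(2B)^N$. Hence $g$ is good with probability at least $0.99$ when $k$ is large and $N\le c_2k$, for a sufficiently small constant $c_2$. The data have law
$$\Pr_j(z_1,\dots,z_N)=\frac{\mathbb E\prod_i\mu^j_g(z_i)}{\mathbb EZ_g^N}. \tag{9}$$

*Small collision components reveal nothing.* Join two rows when they collide. The numerator of (9) factors over the components of this graph, because different components consult disjoint entries.

Consider a component of $r$ rows that consults $rt-\kappa$ distinct entries. Connectedness gives $\kappa\ge r-1$. It also implies that the component contributes zero unless all its entries have the same mark. Apart from the uniform factors for $h$, its contribution is
$$\sum_l\lambda_l^r\rho_l^{-\kappa}\tau_{j_l},\qquad\text{where }\ \tau_j=\mathbb E\prod_{i\text{ in the component}}p_j(a^{(i)}\mid g(h^{(i)})).$$
The difference between the two experiments is $(\tau_1-\tau_2)\sum_l\sigma_l\lambda_l^r\rho_l^{-\kappa}$. It vanishes for $r=1$ by Lemma A.5, and for $2\le r\le R$ by (8). Since $Z_g$ does not depend on $j$, the two laws (9) agree whenever every component has at most $R$ rows.

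*Large components are unlikely.* We may assume $N>R$. For uniform independent $h$-coordinates, a given set of $R+1$ rows is connected with probability at most $(R+1)^{R-1}(t/k)^R$, by a union bound over spanning trees. Under (9), this bound increases by a factor of at most
$$B^{R+1}\frac{\mathbb EZ_g^{N-R-1}}{\mathbb EZ_g^N}\le(2B)^{R+1}.$$
Here we used $\mathbb EZ_g^N\ge\mathbb EZ_g^{N-R-1}\,\mathbb EZ_g^{R+1}$ and $\mathbb EZ_g\ge1/2$.

A component with more than $R$ rows contains a connected set of exactly $R+1$ rows. Its probability is therefore $O(N^{R+1}/k^R)$. This is at most $0.01$ when $N\le c_3k^{R/(R+1)}$, for a sufficiently small $c_3\le c_2$. The two data laws are then within distance $0.02$, which proves the bound for $N_{\rm mis}$. □

### A.4 PROOF OF PROPOSITION 3.7

For $K<M^d$, the confounding graph contains $X\leftrightarrow Y_2\leftrightarrow Y_1$. Adding $X$ to the district of $A$ containing the outcomes gives a hedge. For $K=M^d$, the only nontrivial district of $\mathbf V$ is $\{U,X,Y_2\}$, in which $X$ has no child. There is then no hedge, so $K^*=M^d$.

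Write $H=(H_1,\dots,H_d)$. Its coordinates are independent, $X$ is independent of $H$, and
$$\theta_D(P)=\sum_hP(h)P(y_1\mid x,h)P(y_2\mid h).$$

Fix a small constant $\zeta>0$. By Chernoff bounds, $O(M\log M)$ rows estimate every probability $P_{H_i}(s)$ within $\zeta(P_{H_i}(s)+1/M)$, with probability at least $0.9$. Add $\zeta/M$ to each estimate, and multiply over $i$ to obtain $\pi(h)$. On this event, $\pi(h)\ge P(h)/2$ and $\sum_h|\pi(h)-P(h)|=O(d\zeta)$.

Take two new samples of size $N$. Over all pairs consisting of one row from each, average
$$\frac{\mathbf 1\{H=H',\ X=x,\ Y_1=y_1,\ Y'_2=y_2\}}{\pi(H)},$$
where primes refer to the second row. The mean is
$$P(x)\sum_h\frac{P(h)^2}{\pi(h)}P(y_1\mid x,h)P(y_2\mid h)=P(x)\theta_D(P)+O(d\zeta).$$

The conditional mean of a summand given either row is at most $2$, and its second moment is at most $4M^d$. The variance of the average is therefore $O(1/N+M^d/N^2)$. Dividing by an estimate of $P(x)\ge\delta$ gives the required accuracy with $O(M\log M+M^{d/2})=O(M^{d/2})$ rows. □

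### A.5 PROOF OF LEMMA 3.8

We use the walk form of d-connection (Shachter, 1998). A walk is *$C$-open* if every collider occurrence is in $C$ and every other occurrence is outside $C$. Two vertices outside $C$ are d-connected exactly when such a walk joins them. Extending a walk shows that every edge $a\to b$ of a member of the class satisfies $a\rightsquigarrow b$.

**Step 1.** *Suppose $a\rightsquigarrow b$, the two vertices are nonadjacent in a member $D$, and $b$ is not an ancestor of $a$. Then adding $a\to b$ gives another member.*

Fix $C\in\mathcal T$. If $a\in C$, no open walk uses the new edge, so assume $a\notin C$. We claim that each $z\in N_C(a)$ has a walk in $D$ that ends with an arrowhead at $b$ and is $C$-open at every earlier position.

Take an open walk from $z$ to $a$. Let $w$ be the start of its longest final segment outside the descendant set $De(b)$. Either $w$ starts the walk, or the preceding edge points from $w$ into $De(b)$. In both cases $w\notin C$.

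The segment is open given $C'=C\setminus De(b)$, which belongs to $\mathcal T$. Hence $w\in N_{C'}(a)\subseteq N_{C'}(b)$. A $C'$-open walk that enters $De(b)$ must continue along directed edges. Such a walk from $w$ to $b$ therefore enters $De(b)$ only at its last step, with an arrowhead. Splicing it in at $w$ proves the claim. Taking $z=a$ also shows that $b$ has a parent $p\notin C$ in $D$.

Now take an open walk in the enlarged graph that uses the new edge.

- If its first use goes from $a$ to $b$, replace the initial part of the walk using the claim.
- If its last use goes from $b$ to $a$, do the same from the other end.
- Otherwise, two successive uses form a segment $b\leftarrow a\cdots a\to b$. Replace it by $b\leftarrow p\to b$.

Each replacement preserves openness and reduces the number of uses. The new edge therefore creates no d-connection given $C$.

**Step 2.** *If $a\rightsquigarrow b$ and $b$ is an ancestor of $a$ in a member, then $b\rightsquigarrow a$.*

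Let $C\in\mathcal T$ avoid both vertices, and take a directed path from $b$ to $a$. If it avoids $C$, it extends every open walk ending at $b$. Otherwise, extend such a walk down the path to its first vertex in $C$ and back to $b$. Then follow an open walk from $b$ to $a$, which exists because $a\in N_C(a)\subseteq N_C(b)$. In both cases $N_C(b)\subseteq N_C(a)$.

Steps 1 and 2 give the stated description of adjacency in a maximal member.

**Step 3.** If an unshielded triple $a,c,b$ is not a collider, an edge leaves $c$. Thus $c\rightsquigarrow a$ or $c\rightsquigarrow b$.

Conversely, suppose $a\to c\leftarrow b$ and $c\rightsquigarrow a$. Let $C\in\mathcal T$ avoid $a,b$. If $c\notin C$, then $N_C(b)\subseteq N_C(c)\subseteq N_C(a)$. If $c\in C$, extending a walk through the collider gives the same inclusion. Hence $b\rightsquigarrow a$, contradicting nonadjacency. The case $c\rightsquigarrow b$ is symmetric.

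All maximal members thus have the same skeleton and unshielded colliders, so they are Markov equivalent (Verma and Pearl, 1990). □

### A.6 PROOF OF THEOREM 3.9

We use two published results. First, any two Markov equivalent DAGs are connected within their class by reversals of *covered* edges, meaning edges $a\to b$ with $Pa(b)=Fa(a)$ (Chickering, 1995). Second, if an essential graph is not amenable, two of its DAGs give different interventional distributions of $\mathbf Y$ for some common positive observational density (Perković, 2020).

Call a covered reversal *active* if one endpoint is in $\mathbf X$ and the other is in $A$. An inactive reversal preserves the effect for every positive density. Indeed, if neither endpoint is a treatment, the product of their two factors in the truncated factorization is unchanged. In the remaining inactive cases, $A$ is unchanged and neither factor occurs in (2). The same reasoning applies to a $\delta$-model, which is positive on the product of its marginal supports.

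Suppose $\mathcal E$ is not amenable. By the two cited results, some DAG of $\mathcal E$ has an active reversal, with endpoints $a\in\mathbf X$ and $b\in A$. Take a directed path from $b$ to $\mathbf Y$ avoiding $\mathbf X$, stopped at its first outcome.

Let $a,b$ and the rest of this path form a chain of uniform signs with successive correlations $1/2$. Make all other variables independent uniform signs, and name the states so that $\mathbf x,\mathbf y$ are in use. This is a $\delta$-model for both orientations of the edge. The intervention affects the outcome under $a\to b$ and does not affect it under $b\to a$. The two effects differ by at least $4^{-n}>2\varepsilon$, although the data laws are identical. This proves part 1.

Suppose instead that $\mathcal E$ is amenable. An active reversal would give a path forbidden by amenability, so all DAGs of $\mathcal E$ give the same effect. Every member $D'$ of the $\mathcal T$-Markov equivalence class is a subgraph of a maximal member, which is represented by $\mathcal E$ by Lemma 3.8. Adding edges while preserving acyclicity leaves the mechanisms of a distribution that factorizes according to $D'$ unchanged.

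Every $\delta$-model $P$ of $D'$ is therefore a $\delta$-model of $D^*$, with $\theta_{D'}(P)=\theta_{D^*}(P)$. Since $D^*$ itself belongs to the class, the two estimation problems coincide. This proves part 2. □
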